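# Managing Complete SIS Networks Is EXPTIME-Complete

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The management of an invasive species across $N$ islands can be modeled as a Markov decision process on a Susceptible-Infected-Susceptible (SIS) network. Such networks often change slowly and few nodes can be treated at once, which suggests that good policies might be cheap to compute. We prove that in the worst case, over long horizons, they are not. Our networks are complete and symmetric, and they start fully infested. One node is treated per time step, with the same effectiveness everywhere. All treatment and between-node transmission probabilities lie between $N^{-25}$ and $N^{-3}$. With numerical data in binary, deciding whether the optimal discounted value exceeds a threshold is EXPTIME-complete, for both eradication and containment. It is EXPTIME-hard even to approximate these values within factors $N^{0.004}$ and $2^{N^c}$ respectively, for some $c>0$. When the effective horizon is polynomial, approximation within $N^{0.004}$ is PSPACE-hard.

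## KEYWORDS

Markov decision process; Susceptible-Infected-Susceptible networks; Curse of dimensionality; Computational complexity; Invasive species

## 1 INTRODUCTION

A Markov decision process (MDP) can be solved in time polynomial in its number of states. When a state is a list of $N$ binary sub-states, that number is $2^N$. Solvers such as SPUDD [10] try to avoid this curse of dimensionality by exploiting structure.

SIS-MDPs have a great deal of structure [2]. Nodes are only infested or susceptible, transmissions act independently, and the only decision is where to treat. In this paper, we show that this structure does not remove the curse. Our main lower bound needs no unproved complexity assumption.

### 1.1 Case study: complete networks that change slowly

Péron et al. [15] studied the mosquito *Aedes albopictus* on 17 Torres Strait islands. Their network is complete, its nodes rarely change state, and at most three islands are managed at a time. Their *Neighbor* algorithm has an error bound but lists all $2^N$ states. Their *Continuous* algorithm runs in polynomial time and yields a priority ranking, but has no guarantee.

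This leaves open whether slow change and a small budget allow one algorithm to be both fast and provably good. It also leaves open whether a good policy always has a short description. We answer both questions negatively, under standard complexity assumptions.

### 1.2 Earlier complexity results

Related work falls into three groups.

First, general factored MDPs are EXPTIME-complete [12]. So is the control of closed queueing networks, by a theorem of Papadimitriou and Tsitsiklis [14], which is the closest precedent for ours. These reductions use programmable transitions or the routing of jobs between classes. An SIS network offers neither.

Second, budgeted SIS control has been tied to a layout parameter, the cutwidth. A budget of the order of the cutwidth, plus a logarithmic term, gives fast extinction [5]. Such a budget is necessary on bounded-degree graphs of linear cutwidth [6]. Priority orders have been analyzed through the same parameter [16], which is NP-hard to compute but can be approximated [19]. Related SIS control problems reduce to submodular minimization [18]. To our knowledge, no PSPACE- or EXPTIME-hardness was known for SIS-MDPs.

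Third, we borrow several ideas. Fortnow and Lund [7] gave public-coin, polynomial-space interactive proofs for EXPTIME. We adapt the sum-check protocol [13], in the layered form of [9], to coins that the player can partly control. Our reuse of a limited number of slots is inspired by pebbling [8], and our clock by [4]. Bernshteyn and Lee [1] exploit slow recontamination in graph searching.

Our contribution is to make competition for a single treatment team supply both the logic and the coins of such a proof system.

## 2 MATERIAL AND METHODS

### 2.1 SIS-MDPs

We use the model of [15]. Let $s_i=1$ if node $i$ is infested and $s_i=0$ otherwise. In each time step, a susceptible node $i$ becomes infested with probability $1-\prod_{j\ne i}(1-s_jp_{ji})$. The manager treats at most one infested node, which becomes susceptible with probability $a$. Untreated infested nodes stay infested, and all transitions are independent. Policies may be randomized and may depend on the whole history. All nodes are initially infested.

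A network is **admissible** if $p_{ij}=p_{ji}$, and if $a$ and all $p_{ij}$ with $i\neq j$ lie in $[N^{-25},N^{-3}]$.

Rewards are discounted by $\gamma<1$. For **eradication**, the reward is the number of susceptible nodes. For **containment**, infested nodes also transmit to a mainland with given probabilities. The reward is 1 until the mainland is infested and 0 afterwards.

For the rest of Section 2, fix a language $\mathcal L\in\mathrm{EXPTIME}$ and a word $\omega$ of length $n$. By [3], an alternating polynomial-space Turing machine decides $\mathcal L$ within $d=2^{\mathrm{poly}(n)}$ steps. If $\mathcal L\in\mathrm{PSPACE}$, we can take $d=\mathrm{poly}(n)$. Let $k\ge n$ be a multiple of 4, given by a sufficiently large polynomial in $n$.

### 2.2 Machines with one-sided coins

A *machine* consists of a Boolean circuit $F$ and an initial state $q_0$, which is a bit string. In each round, a coin is won or lost. A player then picks bits $b$ and $e$, with $b=0$ if the coin was lost, and the state $q$ becomes $F(q,b,e)$. The player may restart from $q_0$ at any time. A state is *accepting* if its first bit is 1.

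The player can pass off a win as a loss, just as a manager can let a node be reinfested.

**Proposition 1.** *A machine with the following properties can be built in time polynomial in $k$.*

*(i) If $\omega\in\mathcal L$ and each coin is won with probability at least $1/2$ given the past, some player accepts within $d\,k^{O(1)}$ rounds with probability at least $3/4$.*

*(ii) If $\omega\notin\mathcal L$ and each coin is lost with probability at least $10^{-4}$ given the past, every player accepts within $2^k$ rounds with probability at most $2^{-k}$.*

Proof. See Appendix A. □

### 2.3 Registers and gates

We store the machine in $K\ge10$ registers:

- a binary *state* register for each bit of $q$;
- a binary *work* register for each input and each gate of $F$;
- a binary *ticket* and a binary *scratch* register;
- two *clocks*, with values in $\{0,2,4\}$ and $\{1,3,5\}$.

An *item* is a register together with a value. A *configuration* is a set of $K$ items, one per register, that satisfies four constraints.

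1. The clocks show $\varphi-1$ and $\varphi$ modulo 6, for some $\varphi$ called the *phase*.
2. In phase 1, the state registers equal the output work registers.
3. In phase 5, the work registers hold a correct evaluation of $F(q,b,e)$, where $q$ is the stored state and $b$ is at most the ticket.
4. If the scratch is 1, the configuration is $x^0$. This has phase 1, state and outputs $q_0$, ticket 1, and all other work registers 0.

In $x^0$, every register is *free*. In any other configuration, the free registers are:

- the clock showing $\varphi$;
- the ticket, if it is 0 or if $\varphi=0$;
- the scratch, unless $\varphi\in\{2,3\}$;
- the state registers if $\varphi=0$, and the work registers if $\varphi=4$.

A configuration is *buildable* from a set $H$ of items if its items in non-free registers all belong to $H$. We use three direct consequences of these rules.

**(F1)** Consider a sequence starting at $x^0$ in which each configuration is buildable from the previous one. Between returns to $x^0$, the phase stays or advances by one. The state changes only in phase 0, the work registers change only in phase 4, and the ticket rises only in phase 0. So each passage through phases $2,3,4,5,0,1$ plays one round of the machine. It can use $b=1$ only if the ticket was 1 in phase 3.

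**(F2)** Conversely, rounds can be played by *moves* that each change one register, free in the new configuration. From $x^0$, first set the scratch to 0. Then advance the clocks, rewriting the work registers in phase 4. In phase 0, copy the output to the state and set the ticket to 1.

**(F3)** Every configuration has at least two free registers, except those with phase 2 or 3 and ticket 1, which have one.

From now on, a *gate* $c$ means a pair $(U_c,V_c)$ of sets of items. It is *open* for $(R,H)$ if $U_c\subseteq R$ and $V_c\subseteq H$. The *accept gate* has $U_c=\emptyset$. Its set $V_c$ consists of the clock value 2 and the value 1 in the first state register.

**Proposition 2.** *One can construct in polynomial time a list of further gates and a number $\Gamma^*$ with this property. For $H\subseteq R$ and $|R|\le K$, at most $\Gamma^*$ of these gates are open, with equality exactly when $R$ is a configuration buildable from $H$.*

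Proof. The constraints are a conjunction of conditions on at most five registers each. For each condition and each satisfying assignment $U$ of its registers, include the gate $(U,\emptyset)$.

Whether a register is free depends only on itself, the clocks and the scratch. For each register and each assignment $U$ of these registers, include $(U,\emptyset)$ if the register is free. Otherwise include $(U,\{v\})$, where $v$ is its item in $U$. If $R$ has one item per register, then each condition and each register contributes at most one open gate. All of them contribute exactly when $R$ is a configuration buildable from $H$.

Finally, for each pair $U$ of items in different registers, include more copies of $(U,\emptyset)$ than there are gates of the previous two kinds. A set of at most $K$ items contains at most $\binom K2$ such pairs, with equality only if it has one item per register. Let $\Gamma^*$ be the number of conditions, plus $K$, plus $\binom K2$ times the number of copies. □

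Let $\Gamma$ be the total number of gates, including the accept gate.

### 2.4 A system of groups

We next describe a controlled process on *groups* of *units*, each unit being infested or susceptible. Section 2.5 turns it into an admissible network.

Let $M$ be the maximum of $k$, the number of groups, and a large absolute constant. Set

$$\sigma=\frac1{K+1/2},\quad \theta=M^{-3},\quad \beta=1-\theta\left(\Gamma-\Gamma^*+\tfrac12\right),\quad \rho=\frac{\sigma M^{-40}}{100}.$$

Then $\sigma\ge1/M$, whereas $\theta\Gamma\le M^{-2}$. Group $g$ has a clearance rate $a_g$ and contains $m_g=a_gW_g$ units.

| Group | $a_g$ | $W_g$ |
|---|---|---|
| guard $G$ | $M^{120}$ | $M^{60}$ |
| source $S$ | $M^{30}$ | $M^{20}$ |
| slot $D_v$, for each item $v$ | $M^{20}$ | $M^{40}$ |
| latch $X_v$, for each item $v$ | $M^{10}$ | $M^{20}$ |
| gate $Q_c$, for each gate $c$ | $1$ | $M^{10}$ |
| padding $P$ | $1$ | $M^{200}$ |
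| shock $J$ (one unit) | $M^{-50}$ | $M^{50}$ |

Table 1: The groups.

Each pair of groups, equal or not, has a symmetric weight $w(f,g)$. It is $M^{-60}$, plus $\lambda a_g$ if Table 2 has a link $f\to g$ of strength $\lambda$.

| Links | Strength |
|---|---|
| $S\to D_v$ | $\sigma$ |
| $D_v\to X_v$; $D_v\to Q_c$ for $v\in U_c$; $X_v\to Q_c$ for $v\in V_c$; $S\to P$ | $M^3$ |
| $G\to X_v$; $G\to S$ | $M^{80}$ |
| $X_v\to X_v$ | $4\beta$ |
| $S\to S$ | $4(\beta+\theta)$ |
| $Q_c\to G$ | $\theta$ |
| $J\to G$ | $2\sigma$ |
| $S\to J$ | $\rho/a_J$ |

Table 2: The links.

Let $y_g$ be the infested fraction of $g$, and call $g$ *clean* if $y_g=0$. Its *backlog* and its *load* are

$$B_g=W_gy_g,\qquad \ell_g=\frac{1-y_g}{a_g}\sum_f w(f,g)\,y_f. \tag{1}$$

A link $f\to g$ adds $\lambda y_f(1-y_g)$ to $\ell_g$. If $f\ne g$, it also adds an *echo* $\lambda(a_g/a_f)y_g(1-y_f)$ to $\ell_f$. The tables give the following bounds.

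- Each echo of a link into $G$ adds at most $M^{120}y_G$ to the load of a gate, or to the rate $a_J\ell_J$.
- All other echoes, together with the weights $M^{-60}$, add $O(M^{-5})$ in total to the loads of groups other than $J$.
- We always have $\ell_G\le1/4$ and $\ell_{D_v}\le2\sigma$.

The process advances in *ticks*, each of which counts for $h=M^{-4000}$ units of time. The manager chooses efforts $u_g\ge0$ with $\sum_g u_g\le1$, and can put $u_g=1$ on any group that is not clean. With $\zeta=M^{-100}$, we assume only the following.

**Rate condition.** *Given the past, the only change in a tick is one infestation in $g$ with probability $h(a_g\ell_g\pm\zeta)$. It is one clearance in $g$ with probability $h(a_gu_g\pm\zeta)$. For $r\ge2$, at least $r$ units change with probability at most $h\zeta^{r-1}$.*

The design works as follows. One team can keep $K$ slots nearly clean, and a latch can be clean only while its slot nearly is. A latch reinfests itself, so clearing it takes almost all the effort for a short time. The slots can be neglected for that long, but the guard cannot, and every infested gate loads the guard. A latch can therefore be cleared only when $\Gamma^*$ gates are open. The source needs one more, the accept gate. An infested shock unit costs two slots, which by (F3) can force the loss of the ticket.

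For a set $\mathcal A$ of groups, let $B_{\mathcal A}$, $\ell_{\mathcal A}$ and $u_{\mathcal A}$ denote sums over $\mathcal A$. Put $\varepsilon=M^{-4}$ and $E_{\mathcal A}=2M^6\sum_{g\in\mathcal A}1/a_g$. If $J\notin\mathcal A$, then $E_{\mathcal A}\le2M^7$.

**Proposition 3.** *From any state and under any policy, the following holds with probability at least $1-2^{-k}$. For all times $s<t$ within the first $2^k$ ticks and all $\mathcal A\not\ni J$,*

$$\Big|B_{\mathcal A}(t)-B_{\mathcal A}(s)-\int_s^t(\ell_{\mathcal A}-u_{\mathcal A})\Big|\le\varepsilon\int_s^t(\ell_{\mathcal A}+2)+E_{\mathcal A}. \tag{2}$$

Proof. Let $I$ count the infestations in $g$ during one tick, and let $z=\pm\varepsilon$. The rate condition gives

$$\mathbb E[e^{zI}\mid\text{past}]\le\exp\big((e^z-1)ha_g\ell_g+10h\zeta\big).$$

Apply Markov's inequality to the resulting supermartingales, using $e^z-1-z\le\varepsilon^2$. Except with probability $2e^{-M^2}$, the number of infestations between $s$ and $t$ differs from $a_g\int\ell_g$ by at most

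$$\varepsilon a_g\int_s^t\ell_g+10\zeta(t-s)/\varepsilon+M^6.$$

The same holds for clearances, with $u_g$ in place of $\ell_g$. Take a union bound over $g$, $s$ and $t$, divide by $a_g\ge1$, and sum over $\mathcal A$. □

Under (2), a backlog falls by at most $2E_{\mathcal A}$ in one tick. For $\kappa\ge\theta/4$, we also obtain two rules.

**Overload.** If $\ell_{\mathcal A}\ge1+\kappa$ on $[s,t)$, then $B_{\mathcal A}(t)\ge B_{\mathcal A}(s)+\kappa(t-s)/2-E_{\mathcal A}$.

**Priority.** Suppose that on $[s,t)$ we have $\ell_{\mathcal A}\le1-\kappa$, and $u_{\mathcal A}=1$ whenever $\mathcal A$ is not clean. Then $\mathcal A$ is clean for a total time of at least $\kappa(t-s)/2-B_{\mathcal A}(s)-E_{\mathcal A}$. Moreover, $B_{\mathcal A}(t)\le B_{\mathcal A}(s)+2E_{\mathcal A}$, by applying (2) from the last clean time if there is one.

**Proposition 4.** *Let $\omega\notin\mathcal L$, and let all units start infested. Under any policy, with probability at least $1-2^{1-k}$, at most $7M^{197}$ units are susceptible throughout the first $2^k$ ticks.*

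Proof. See Appendix B. □

**Proposition 5.** *If $\omega\in\mathcal L$, some policy makes all groups clean within an expected $d\,k^{O(1)}$ ticks.*

Proof. See Appendix C. □

### 2.5 Framing the system as an SIS-MDP

Replace each unit by two nodes, so that $2M^{200}\le N\le3M^{200}$. Put $A=M^{1000}$ and choose the following probabilities.

- The two nodes of a unit of $g$ infest each other with probability $hA^2/a_g$.
- Nodes in different units, of groups $f$ and $g$, infest each other with probability $hw(f,g)/(4m_fm_g)$.
- Treatment has effectiveness $a=hA$ at every node.

This network is admissible and can be written down in polynomial time. A unit is *split* if exactly one of its nodes is infested. A tick runs from one time step with no split unit to the next such step.

**Proposition 6.** *Observed at ticks, this network satisfies the rate condition. Given the past, a tick lasts at most two time steps in expectation. It contains $M$ or more successful treatments with probability at most $4^{-k}$.*

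Proof. See Appendix D. □

## 3 RESULTS

**Theorem 1.** *For each $\mathcal L\in\mathrm{EXPTIME}$, a polynomial-time algorithm maps a word $\omega$ to an admissible network and integers $k\ge|\omega|$ and $T\le2^{k/2}$, with $k\le N\le k^{O(1)}$, such that:*

*(a) if $\omega\in\mathcal L$, some policy eradicates the species in expected time at most $T$;*

*(b) if $\omega\notin\mathcal L$, then under every policy, with probability at least $1-2^{2-k}$, at most $N^{0.99}$ nodes are susceptible at each of the first $2^k$ time steps.*

*If $\mathcal L\in\mathrm{PSPACE}$, one can take $T=N^{O(1)}$.*

Proof. Propositions 5 and 6 give (a) with $T=d\,k^{O(1)}$. This is at most $2^{k/2}$ by the choice of $k$, and it is polynomial when $d$ is.

For (b), the first $2^k$ steps lie within the first $2^k$ ticks. By Propositions 4 and 6, except with probability $3\cdot2^{-k}$, at most $14M^{197}+M\le N^{0.99}$ nodes are susceptible during those steps. □

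**Corollary 2.** *On admissible networks, with data in binary, deciding whether the optimal value exceeds a given rational number is EXPTIME-complete for both objectives. For some $c>0$, it is EXPTIME-hard to approximate the eradication value within a factor $N^{0.004}$, or the containment value within $2^{N^c}$. For some $c'>0$, no deterministic algorithm performs any of these tasks in time $2^{N^{c'}}$ times a polynomial in the input length.*

*When $1/(1-\gamma)$ is bounded by a suitable polynomial in $N$, approximating either value within $N^{0.004}$ is PSPACE-hard.*

Proof. Linear programming on at most $2^N+1$ states gives membership in EXPTIME.

For eradication, take $\gamma=1-1/(4T)$. In case (a), Jensen's inequality gives a value of at least $N\gamma^T/(1-\gamma)\ge3NT$. In case (b), the value is at most

$$4T\big(N^{0.99}+N2^{2-k}+N\gamma^{2^k}\big)\le8N^{0.99}T.$$

For containment, let each node transmit to the mainland with probability $1/(4NT)$, and suppose that $1/(1-\gamma)\le2^{3k/4}$. In case (a), the mainland is ever infested with probability at most $1/4$. The value is then at least $3/(4(1-\gamma))$. In case (b), the value is at most

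$$4NT+\frac{2^{2-k}+\gamma^{2^k}}{1-\gamma}\le4NT+1.$$

Take $1/(1-\gamma)=2^{3k/4}$ for EXPTIME and $1/(1-\gamma)=N^2T$ for PSPACE. The unconditional bound follows from the time hierarchy theorem. □

The next corollary covers online planners, such as the *Continuous* algorithm. It also covers compact policies, such as priority rankings and small decision diagrams.

**Corollary 3.** *Fix either objective, on admissible networks with the polynomial horizons of Corollary 2. Call a policy fair if it earns at least $N^{-0.004}$ times the optimal value.*

*(i) If a randomized polynomial-time algorithm that maps an instance and a state to an action always yields a fair policy, then $\mathrm{PSPACE}=\mathrm{BPP}$.*

*(ii) If every instance has a fair policy given by a Boolean circuit of polynomial size, then $\mathrm{PSPACE}=\mathrm{MA}$.*

Proof. For large $N$, a fair policy in case (a) earns at least twice the upper bound of case (b). Values and horizons are polynomial, so polynomially many truncated simulations distinguish the two cases. For (i), simulate the planner. For (ii), the prover supplies the circuit and the verifier simulates it. □

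**Corollary 4.** *Consider the continuous-time curing model of [5, 6] on weighted undirected graphs, as in [19], with all nodes initially infected. For suitable constants $C,c>0$, it is PSPACE-hard to distinguish an optimal expected extinction time of at most $N^C$ from one of at least $2^{N^c}$.*

Proof. Use infection rates $p_{ij}/h$ and curing budget $A$, and uniformize at rate $1/h$. Each transmission and cure then has the same probability per step as before, but at most one occurs per step. Dividing the budget amounts to randomizing the action. The estimates of Appendix D apply unchanged, so Theorem 1 holds for this chain. Expected time is $h$ times the expected number of steps, and $1/h$ is polynomial in $N$. □

## 4 DISCUSSION

The two algorithms of [15] trade a guarantee against polynomial running time. Our results show that some such trade-off is unavoidable. It persists with symmetry, uniform effectiveness, a single team, and dynamics so slow that most time steps change nothing.

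These are worst-case results with very large exponents, and they do not conflict with the good performance reported for the Torres Strait. They also need horizons that grow with $N$. For a fixed discount factor and a fixed additive error relative to the maximum reward, sparse sampling already plans in polynomial time [11].

Several questions remain. Our networks are finely balanced, so we prove nothing about a manager who has a constant factor more budget than the benchmark. We do not cover unweighted graphs or transmission probabilities derived from distances. Finally, the lower bound is $2^{N^{c'}}$ for a small $c'$, which leaves room for algorithms much faster than $2^N$.

## REFERENCES

[1] A. Bernshteyn and E. Lee. 2021. Searching for an Intruder on Graphs and Their Subdivisions. arXiv:2104.01739.

[2] I. Chadès, T. G. Martin, S. Nicol, M. A. Burgman, H. P. Possingham, and Y. M. Buckley. 2011. General Rules for Managing and Surveying Networks of Pests, Diseases, and Endangered Species. *PNAS* 108.

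[3] A. K. Chandra, D. C. Kozen, and L. J. Stockmeyer. 1981. Alternation. *J. ACM* 28.

[4] E. W. Dijkstra. 1974. Self-Stabilizing Systems in Spite of Distributed Control. *Commun. ACM* 17.

[5] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. 2014. An Efficient Curing Policy for Epidemics on Graphs. arXiv:1407.2241.

[6] K. Drakopoulos, A. Ozdaglar, and J. N. Tsitsiklis. 2017. When Is a Network Epidemic Hard to Eliminate? *Math. Oper. Res.* 42.

[7] L. Fortnow and C. Lund. 1993. Interactive Proof Systems and Alternating Time-Space Complexity. *Theoret. Comput. Sci.* 113.

[8] J. R. Gilbert, T. Lengauer, and R. E. Tarjan. 1980. The Pebbling Problem Is Complete in Polynomial Space. *SIAM J. Comput.* 9.

[9] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum. 2015. Delegating Computation: Interactive Proofs for Muggles. *J. ACM* 62.

[10] J. Hoey, R. St-Aubin, A. Hu, and C. Boutilier. 1999. SPUDD: Stochastic Planning Using Decision Diagrams. In *UAI*.

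[11] M. Kearns, Y. Mansour, and A. Y. Ng. 2002. A Sparse Sampling Algorithm for Near-Optimal Planning in Large Markov Decision Processes. *Machine Learning* 49.

[12] M. L. Littman. 1997. Probabilistic Propositional Planning: Representations and Complexity. In *AAAI*.

[13] C. Lund, L. Fortnow, H. Karloff, and N. Nisan. 1992. Algebraic Methods for Interactive Proof Systems. *J. ACM* 39.

[14] C. H. Papadimitriou and J. N. Tsitsiklis. 1999. The Complexity of Optimal Queuing Network Control. *Math. Oper. Res.* 24.

[15] M. Péron, P. L. Bartlett, K. H. Becker, K. Helmstedt, and I. Chadès. 2018. Two Approximate Dynamic Programming Algorithms for Managing Complete SIS Networks. In *COMPASS '18*.

[16] K. Scaman, A. Kalogeratos, and N. Vayatis. 2014. What Makes a Good Plan? An Efficient Planning Approach to Control Diffusion Processes in Networks. arXiv:1407.4760.

[17] V. Shoup. 1990. New Algorithms for Finding Irreducible Polynomials over Finite Fields. *Math. Comp.* 54.

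[18] N. J. Watkins and G. J. Pappas. 2018. Control of Generalized Discrete-Time SIS Epidemics via Submodular Function Minimization. arXiv:1808.05239.

[19] Y. Yi, L. Shan, S. Wang, P. E. Paré, and K. H. Johansson. 2022. Dynamic Curing and Network Design in SIS Epidemic Processes. arXiv:2211.06028.

## A PROOF OF PROPOSITION 1

Encode the instantaneous descriptions of the alternating Turing machine by $\mu=\mathrm{poly}(n)$ bits, with the first bit marking acceptance. Give each description two ordered successors, a halting description being its own successor. We work over the field with $2^{j\nu}$ elements, with $j$ and $\nu$ chosen below. This field can be constructed deterministically in time polynomial in $j\nu$ [17].

The statement "$z$ is universal, with successors $u,v$" has a polynomial-size Boolean formula. Let $\Phi_\forall(z,u,v)$ be its arithmetization, and define $\Phi_\exists$ likewise. Put

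$$\Psi(z,u,v,\alpha,\alpha')=\Phi_\forall\,\alpha\alpha'+\Phi_\exists\,(\alpha+\alpha'-\alpha\alpha').$$

Define multilinear polynomials by $f_0(x)=x_1$ and

$$f_{t+1}(x)=\sum_{z,u,v\in\{0,1\}^\mu}\Psi\big(z,u,v,f_t(u),f_t(v)\big)\prod_{i=1}^\mu\big(x_iz_i+(1-x_i)(1-z_i)\big). \tag{3}$$

By induction, on valid descriptions $f_t$ indicates acceptance within $t$ steps. So $\omega\in\mathcal L$ exactly when $f_d(z_0)=1$, where $z_0$ is the initial description.

Our machine starts with this claim. It reduces a claim about $f_{t+1}$ to one about $f_t$ as follows. For each of the $3\mu$ summation variables in (3), the player sends the partial sum as a polynomial in that variable, using the bits $e$. The machine checks that its values at 0 and 1 add up to the claimed value. It then draws a field element, the *challenge*, and takes the polynomial's value there as the new claimed value.

This leaves a claim about the summand at one point $(z,u,v)$. The player sends the polynomial $\xi\mapsto f_t(u+\xi(v-u))$. The machine checks the claim using the values at 0 and 1, and one more challenge gives a claim about $f_t$. A claim about $f_0$ is checked directly. Any failed check leads to permanent rejection.

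All these polynomials have degree at most some $\Delta=\mathrm{poly}(n)$. An honest player passes every check. If a claim is false, any polynomial that passes the check is wrong. The next claim is then false too, unless the challenge takes one of at most $\Delta$ values fixed before it is drawn.

A challenge consists of $\nu$ digits of $j$ bits. For each digit, the machine runs $2^j$ rounds and records the position of the first round with $b=1$. It rejects if there is none.

Producing a specified challenge requires winning $\nu$ specified coins. In case (ii), this has conditional probability at most $(1-10^{-4})^\nu$. At most $2^k$ challenges are begun, counting those before restarts. So $\nu=\lceil10^4(2k+\log_2\Delta)\rceil$ proves (ii).

In case (i), the player reports every win, and a digit fails with probability at most $2^{-2^j}$. Take the least $j$ with $2^j\ge\log_2\big(4\nu(3\mu+1)d\big)$. Then all digits succeed with probability at least $3/4$. The verifier uses space $k^{O(1)}$ and time $d\,k^{O(1)}$, and $F$ is its one-step transition circuit. □

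## B PROOF OF PROPOSITION 4

We extract a play of the machine from an arbitrary policy. Define

$$R_t=\begin{cases}\{v: y_{D_v}(t)<M^{-2}\}&\text{if }B_G(t)\le M^8,\\ \emptyset&\text{otherwise.}\end{cases}$$

Let $H_0=\emptyset$. A time $t>0$ is an *update* if $J$ is susceptible and $R_t$ is a configuration buildable from $H_{t-h}$. Set $H_t=R_t$ at an update, and $H_t=H_{t-h}\cap R_t$ otherwise. The first updated configuration is $x^0$, and each later one is buildable from its predecessor. So (F1) applies.

Let $\tau$ be the first time $t$ at which one of three things happens:

- inequality (2) fails on an interval ending at $t$;
- the accept gate is open for $(R_t,H_t)$;
- more than $2^k$ ticks have elapsed.

**Lemma 1.** *Let $t<\tau$. If $v\notin R_t$, then $y_{X_v}(t)\ge3/4$. If $B_G(t)>M^8$, then $y_S(t)\ge3/4$.*

Proof. By (2), the backlog of the guard or of a slot grows by at most the elapsed time plus $2M^6$. In the windows below, we stop at time 0 if necessary.

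Suppose that $B_G(t)>M^8$. Then $B_G\ge M^8/2$ during the preceding unit of time. In this window, a latch or source with infested fraction $y\le7/8$ has load at least $M^{28}/16$.

Suppose instead that $y_{D_v}(t)\ge M^{-2}$. Then $y_{D_v}\ge M^{-2}/2$ during the preceding $M^{30}$ units of time. In this window, $X_v$ has load at least $M/16$ whenever its fraction $y$ is at most $7/8$.

In either case, $y\le7/8$ throughout a full window would, by Overload, raise the backlog above its maximum $M^{20}$. Hence $y>7/8$ at some time in the window. This also holds if the window reaches time 0. Applying Overload after the last such time gives $y(t)\ge7/8-O(M^{-13})$. □

Write $Z=\sum_v(1-y_{D_v})$. Whenever $y_S\ge1/2-\theta$,

$$\ell_S+\sum_v\ell_{D_v}\ \ge\ 1.6(1-y_S)+\sigma Zy_S\ \ge\ \min(1.6,\sigma Z). \tag{4}$$

**Lemma 2.** *For $t<\tau$:*

*(i) $Z(t)\le K+0.7$, and hence $|R_t|\le K$;*

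*(ii) $y_{X_v}(t)\ge1/2-\theta$ for every $v\notin H_t$;*

*(iii) $y_S(t)\ge1/2-\theta$.*

Proof. The statements hold at time 0. Assume that they hold before $t$.

(i) While $Z\ge K+0.6$, inequality (4) gives the source and slots a total load of at least $1+\sigma/10$. Apply Overload after the last time with $Z<K+0.6$. The source can absorb a backlog of only $M^{20}$, so $Z(t)\le K+0.6+O(M^{-20})$.

(ii) Suppose that $v\notin H_t$ and $y_{X_v}(t)<1/2-\theta$. Let $s$ be the last earlier time with $y_{X_v}>1/2+\theta$. By Lemma 1, throughout $(s,t]$ we have $v\in R$, and so $B_G\le M^8$. There is no update in $(s,t]$, since it would place $v$ in $H$ until time $t$.

Consider a time strictly between $s$ and $t$. The latch has load at least $\beta(1-4\theta^2)$. If $J$ is infested, the guard has load at least $2\sigma(1-y_G)$.

If $J$ is susceptible, Proposition 2 shows that at least $\Gamma-\Gamma^*+1$ gates are closed. A closed gate has an input slot outside $R$ or an input latch outside $H$. By the definition of $R$ and the induction hypothesis, its own load is at least $1-y_{Q_c}$. It also puts a load $\theta y_{Q_c}(1-y_G)$ on the guard. These two loads total at least $\theta(1-y_G)$.

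In both cases, since $y_G\le M^{-52}$, the latch, guard and gates together have load at least

$$\beta(1-4\theta^2)+\theta(\Gamma-\Gamma^*+1)(1-M^{-52})\ge1+\theta/4.$$

By Overload, their total backlog falls by at most $O(M^7)$ between $s$ and $t$. But the latch loses at least $2\theta M^{20}=2M^{17}$, while the guard and gates gain at most $M^8+M^{11}$. This is a contradiction.

(iii) Repeat this argument for the source, with Lemma 1 again giving $B_G\le M^8$. Before $\tau$, at least $\Gamma-\Gamma^*$ gates are closed, whether or not there is an update. The source has $\beta+\theta$ in place of $\beta$, so the total load is again at least $1+\theta/4$. □

A round begins at each update before $\tau$ that passes from phase 1 to phase 2. We declare its coin *won* if, in that round and before $\tau$, some update has phase 3 and ticket 1. The outcome is known before the next round begins.

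**Lemma 3.** *Given the past at the start of a round, its coin is lost with probability at least $10^{-4}$.*

Proof. Let the round begin at time $t_0$ with configuration $x$, and put $t_1=M^{40}/(10\sigma)$. All pathwise statements below concern times before $\tau$.

First, no configuration $x'\ne x$ is updated during $[t_0,t_0+t_1]$. Otherwise, Lemma 2(i) would force $y_{D_v}\ge0.29$ for an item $v\in x\setminus x'$. That slot would have gained a backlog of at least $M^{40}/4$. Its load is at most $2\sigma$, so (2) allows a gain of at most $0.21M^{40}$.

Second, by Lemma 2(iii), a susceptible $J$ becomes infested with probability at least $h\rho/3$ per tick. Since $\rho t_1=10^{-3}$, with probability at least $1/3100$ either $\tau$ arrives or $J$ is infested by time $t_0+t_1$. In the former case the coin is lost. An infested $J$ is cleared with probability at most $2hM^{-50}$ per tick. So it stays infested for $M^{45}$ units of time with probability at least $1/2$.

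It remains to show that such a long shock loses the coin. No update occurs during it, so we may assume that it ends before $\tau$. Suppose that $|R|\ge K-1$ throughout. Then $B_G\le M^8$ and $Z\ge K-1.1$. By (4), the guard, source and slots have load at least

$$2\sigma(1-M^{-52})+\sigma(K-1.1)\ge1+\sigma/3.$$

Overload raises their backlog by at least $M^{43}$, although it is at most $M^8+M^{20}+M^{41}$. So at some time during the shock, $|H|\le|R|\le K-2$.

The next updated configuration therefore has at least two free registers. By (F1) and (F3), it is either $x^0$ or has ticket 0. The coin is lost in both cases. □

By (F1), the accept gate can open only after the machine has accepted, using these coins. Lemma 3 and Proposition 1(ii) bound the probability of this by $2^{-k}$. Together with Proposition 3, this shows that $\tau$ lies beyond the first $2^k$ ticks with probability at least $1-2^{1-k}$.

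Before $\tau$, Lemma 2(iii) gives $\ell_P\ge2$ whenever $1-y_P\ge5M^{-3}$. By Overload, $1-y_P\le6M^{-3}$ throughout. The other groups contain at most $2M^{180}$ units, which proves the proposition. □

## C PROOF OF PROPOSITION 5

We describe a run that starts from any state and, with probability at least $1/2$, makes every group clean within $d\,k^{O(1)}\le2^k$ ticks. Repeating runs proves the proposition. All estimates are made up to the first failure of (2), which costs a probability of $2^{-k}$.

### C.1 The policy

A *stage* $[\mathcal A_1;\mathcal A_2;\dots]$ treats the first listed class of groups that is not clean. It ends when all listed classes are clean simultaneously. The policy maintains a set of *kept* slots and a set of *held* groups. Held groups are latches, gates and, at the end, the source.

A **rest** is the stage $[G;\text{held};\text{kept};J]$, with $K-2$ kept slots.

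A **build** of a configuration $x$ starts with $J$ susceptible. At least $K-2$ slots of $x$ are kept, and the latches of its non-free items are held. Every held latch has its slot kept, and groups of items outside $x$ are released. The build has three parts.

1. Run $[G;\text{held};\text{kept};\text{the other slots of }x]$, and then keep all slots of $x$.
2. Let $H$ be the set of items with held latches. For each gate open for $(x,H)$, run $[G;\text{held};\text{that gate}]$ and then hold the gate. By Proposition 2, there are at least $\Gamma^*$ such gates.
3. For each remaining latch of $x$, run $[G;\text{held};\text{that latch}]$ and then hold the latch. Finally, release the gates.

If $J$ becomes infested, the build is aborted and its gates are released. If $x$ has only one free register, we change its ticket to 0, which gives it two. We choose two free registers of $x$, including those whose slots were not kept when the build began. We release their slots and latches, rest, and attempt the build again.

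The run begins with the stage $[G]$. It continues with a rest on $K-2$ slots of $x^0$ with nothing held, and then a build of $x^0$. It then follows the player of Proposition 1(i), making each move of (F2) by a build. A coin is won if the builds entering phases 2 and 3 are not aborted.

### C.2 Loads and durations

After the opening stage, we maintain three bounds:

- the guard has at most $4M^6$ infested units;
- the held groups have backlog $O(M^7)$;
- after the first rest, the kept slots have backlog $O(M^{24})$.

They imply that $y_G=O(M^{-174})$. The infested fractions sum to $O(M^{-3})$ over held gates, to $O(M^{-13})$ over other held groups, and to $O(M^{-16})$ over kept slots. Links out of these groups, all echoes, and the weights $M^{-60}$ therefore add $O(M^{-5})$ in total to the loads of groups other than $J$.

Up to this error, the listed groups other than $J$ have the following total loads.

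| Stage | Load at most | Valid $\kappa$ |
|---|---|---|
| rest | $(K-2)\sigma+2\sigma+\theta\Gamma$ | $\sigma/3$ |
| part 1 | $K\sigma+\theta\Gamma$ | $\sigma/3$ |
| part 2 | $\theta\Gamma$ | $1/2$ |
| part 3 | $\beta+\theta(\Gamma-\Gamma^*)=1-\theta/2$ | $\theta/4$ |

Table 3: Loads under the policy. The first row also covers the first rest, which lists no latch or gate.

Priority thus applies to every initial segment of a list that excludes $J$. This preserves the three bounds, by induction over ticks, for the following reasons.

The guard is always first. The held groups are always second, and they are clean at the end of each completed stage. Each stage in parts 2 and 3 lasts $O(M^{20}/\theta)=O(M^{23})$ units of time. So the kept slots, whose total load is at most 2, are neglected for only $O(M^{24})$ time. Otherwise they are listed third, and they are clean at the end of each rest and each part 1. Errors do not accumulate, because every aborted stage is followed by a completed rest.

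Part 1 starts with a backlog of at most $2M^{40}+O(M^{24})$. By Priority, a whole build lasts at most $14M^{40}/\sigma$. The infestation rate of $J$ is at most $\rho+O(M^{-54})\le1.1\rho$. A build is therefore aborted with conditional probability at most $1/4$, and each coin is won with conditional probability at least $1/2$.

Suppose that a rest continues for $M^{300}$ units of time. By Priority, its groups other than $J$ are all clean for at least $M^{298}$ of that time. In each such tick $J$ is treated, and the rest ends with probability at least $hM^{-50}/2$. So a rest lasts this long with probability at most $e^{-M^{200}}$. The opening stage takes $O(M^{60})$ time.

### C.3 Eradication

Suppose that a configuration with phase 2 and an accepting state has been built. Repeat part 2 with all its latches held. The accept gate is now open, so $\Gamma^*+1$ gates become held. Run $[G;\text{held};S]$. Up to the same error as before, the load is at most

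$$\beta+\theta+\theta(\Gamma-\Gamma^*-1)=1-\theta/2.$$

So the source is cleared in $O(M^{23})$ time, and we hold it from then on.

The slots now have total load $O(M^{-5})$, and $J$ is infested at rate $O(M^{-53})$. Clear and keep all remaining slots as in part 1, in $O(M^{41})$ time. Then clear and hold all remaining latches as in part 3, with the gates still held. We abandon the run if $J$ is infested at any point of this subsection so far. This has probability $O(M^{-12})$.

Finally, run $[G;\text{held};\text{kept};\text{the other gates and }P;J]$. Every input of a gate or of $P$ is now held or kept. So the groups other than $J$ have total load at most $1/2$, even when $J$ is infested. The duration bound for rests applies, and every group is clean when this stage ends.

The player accepts within $d\,k^{O(1)}$ rounds with probability at least $3/4$. Each round has $O(K)$ moves, and each move needs at most $4/3$ builds in expectation. By Markov's inequality, the number of builds is $d\,k^{O(1)}$ except with probability $1/10$. The remaining failure probabilities total less than $1/10$. Since $M$ and $1/h$ are polynomial in $k$, the run succeeds within $d\,k^{O(1)}$ ticks with probability at least $1/2$. □

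## D PROOF OF PROPOSITION 6

Call an *event* either a successful treatment or a transmission to a susceptible node from another unit. In one time step, the probabilities of all possible events sum to at most $2hA$. Transmissions account for at most $hM^{122}$ of this sum.

Without events, each split unit becomes fully infested with probability at least $hA^2M^{-120}$ per step. So the expected wait until the tick ends or another event occurs is at most

$$\Theta=\frac{NM^{120}}{hA^2}$$

steps. Order simultaneous events arbitrarily. After any event, the conditional probability of another in the same tick is at most $2hA(1+\Theta)\le M^{-650}$. The probability that there is a next event and that it is a transmission is at most $hM^{122}(1+\Theta)\le M^{-1500}$.

The first event of a tick must occur in its first step. Hence

$$\Pr(\text{at least }r\text{ events})\le2hA\,M^{-650(r-1)}. \tag{5}$$

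This proves the claim about $M$ successful treatments. It also bounds the expected length of a tick by $1+3hA\Theta\le2$. A unit can change only through an event at one of its nodes, so (5) gives the tail bound of the rate condition for $r\ge3$.

The same estimates show that, except with probability $3hM^{-300}$, a tick is of one of four kinds.

1. It has no event, and nothing changes.
2. It has a single transmission, and one unit becomes infested.
3. It has a single successful treatment, which the unit's other node undoes.
4. It has two successful treatments and no other event. One unit is cleared if both of its nodes are made susceptible before the first is reinfested. Otherwise nothing changes.

This gives the tail bound for $r=2$.

In the first step, the transmission probabilities into $g$ sum to

$$h(1-y_g)\sum_fw(f,g)\,y_f=ha_g\ell_g.$$

So a single infestation in $g$ has the probability required by the rate condition.

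For a clearance of the fourth kind, the unit must be the one treated in the first step. That treatment succeeds with probability $hA$. If the unit lies in $g$, its second node is then cleared before reinfestation with probability at most

$$\frac{hA}{hA^2/a_g}=\frac{a_g}{A}.$$

The clearance probability is therefore $h(a_gu_g\pm\zeta)$, where $u_g$ is at most the probability that $g$ is treated first. In particular, $\sum_g u_g\le1$.

A manager who keeps treating the split unit attains the displayed bound up to a factor $1-O(M^{-800})$. Since $a_g\le M^{120}$, this realizes $u_g=1$ within the permitted error. □
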